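# The Sample Complexity of Efficient Recovery in Generalized Mixed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized mixed regression, each response is the sum of a hidden subset of $K$ linear functions of a $D$-dimensional input. Yen et al. introduced the model, proved a risk bound with sample size linear in $D$ and $K$, and asked for a bound on the parameter error. We answer this question sharply for independently activated, well-conditioned components. A polynomial-time algorithm attains Frobenius error $\epsilon$ from $\tilde O((DK^3+K^6)/\epsilon^2)$ samples, without knowing the input distribution, the noise distribution or the activation probabilities. This is minimax optimal up to logarithms, even at noise level $e^{-cK}$. At noise level $2^{-10K}$ the statistical problem changes: $O(DK)$ samples determine the parameters to exponential accuracy. Under the standard Learning With Errors assumption, however, every polynomial-time estimator still needs $\Omega((DK^3+K^6)/\epsilon^2)$ samples. The model therefore has a statistical-computational gap, and worst-case lattice hardness determines its efficient sample complexity up to logarithms.

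## 1 Introduction

*Mixed Regression (MR)* asks for several regression functions from samples that do not reveal which function produced which response. *Generalized MR* [1] allows each response to add up a subset of $K$ functions, so that $K$ vectors describe a mixture of $2^K$ regressions. The convex estimator MixLasso of [1] comes with a risk bound whose sample size is linear in $D$ and $K$, up to logarithms. Small risk need not mean that the parameters have been found, and [1] leaves parameter estimation open.

For standard MR, recovery is well understood. Two components can be recovered by alternating minimization [2], or at the minimax rate by a convex program [3]. Tensor methods [4, 5, 6] handle more components if their slopes are linearly independent. Building on [7], the recent work [8] learns any mixture with Gaussian inputs in polynomial time, and recovers the slopes exactly when there is no noise.

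These results do not settle generalized MR. Its $2^K$ slopes span only $K$ dimensions, which violates the independence condition, and the bounds of [7, 8] become exponential in $K$. Moment regression [4, 9] and independent component analysis [10] suggest a route to some polynomial bound. They do not tell us whether $DK$ samples suffice, or whether near-exact recovery is tractable when the noise is small.

In this work, we answer both questions. Let $N^*=(DK^3+K^6)/\epsilon^2$. For Gaussian inputs, fair activations and noise level $\sigma$, with $D$ and $1/\epsilon$ polynomial in $K$, the sample complexity of error $\epsilon$ is as follows.

| Noise level | Unlimited computation | Polynomial time |
|---|---|---|
| $e^{-c_0K}\le\sigma\le1$ | $\tilde\Theta(N^*)$ | $\tilde\Theta(N^*)$ |
| $\sigma=2^{-AK}$, constant $A\ge10$ | $O(DK)$ | $\tilde\Theta(N^*)$, assuming LWE |

The polynomial-time upper bound holds for a nonparametric class of unknown input distributions, which includes both the Gaussian and the uniform inputs tested in [1].

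Gaps in sample complexity have been derived from one-way functions for specially constructed classes [11], and from planted clique for sparse PCA [12]. Lattice problems give hardness for Gaussian mixtures [13] and sparse regression [14]. Here a lattice assumption gives a lower bound that an algorithm matches in all three parameters $D$, $K$ and $\epsilon$. The reason is that an efficient algorithm cannot tell the two rows of the table apart, so it inherits the statistical lower bound of the first row.

## 2 Generalized Mixed Regression

We observe $N$ independent copies of $(x,y)$, where

$$y=\sum_{k=1}^K z_k\langle w_k,x\rangle+\omega,\qquad z_k\sim\mathrm{Bernoulli}(p_k), \tag{1}$$

and $x,z_1,\dots,z_K,\omega$ are independent. Fix a constant $L$. The matrix $W\in\mathbb R^{K\times D}$ with rows $w_k$ belongs to the set $\mathcal W$ of matrices whose $K$ singular values lie in $[1/L,L]$. In particular $D\ge K$. We assume $p_k\in[1/L,1-1/L]$, $\mathbb Ex=0$, $\mathbb E\omega=0$, and $\|\omega\|_q\le Lq^L$ for $q\ge2$. Here $\|\cdot\|_q$ is the $L^q$ norm of a random variable, while $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ depend only on $L$.

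The law of $x$ is unknown. We require the following of every polynomial $f$ of degree $j\le4$.

- **(A1)** $\operatorname{Var}f(x)\le L\,\mathbb E\|\nabla f(x)\|^2$.
- **(A2)** $\|f\|_q\le Lq^L\|f\|_2$ for all $q\ge2$.
- **(A3)** If the degree-$j$ part of $f$ is $\langle T,x^{\otimes j}\rangle$ with $T$ symmetric, then $\|T\|_F\le L\|f\|_2$.

These conditions hold with an absolute $L$ when $x$ has independent log-concave coordinates of unit variance, such as Gaussian, uniform or exponential ones. In that case (A1) is the Poincaré inequality, (A2) follows from [15], and (A3) follows by expanding $f$ in orthogonal polynomials [16]. The conditions also survive any well-conditioned linear change of variables.

Our goal is to minimize

$$\operatorname{dist}(\hat W,W):=\min_\Pi\|\hat W-\Pi W\|_F, \tag{2}$$

where $\Pi$ ranges over signed permutation matrices. Signs appear because replacing $(w_k,z_k)$ by $(-w_k,1-z_k)$ changes $y$ only by a fixed linear function of $x$. Section 4.2 recovers the signs as well.

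The *Gaussian model* is the special case $x\sim N(0,I_D)$, $p_k=1/2$ and $\omega\sim N(0,\sigma^2)$. Our lower bounds hold in this model, with everything except $W$ known.

## 3 Convex Estimation via Conditional Cumulants

Let $\nu_k=p_k(1-p_k)$ and $s_k=(z_k-p_k)/\sqrt{\nu_k}$. Put $\beta=W^{\mathsf T}p$, $U=\operatorname{diag}(\sqrt{\nu})W$ and $u=Ux$. Then $y=\langle\beta,x\rangle+\sum_ks_ku_k+\omega$. The variable $s_k$ has third cumulant $a_k=(1-2p_k)/\sqrt{\nu_k}$ and fourth cumulant $a_k^2-2$, and $1/\nu_k=4+a_k^2$. Given $x$, the cumulants of $y$ of orders two to four are therefore

$$v(x)=\|Ux\|^2+\text{const},\quad \kappa_3(x)=\sum_ka_ku_k^3+\text{const},\quad \kappa_4(x)=\sum_k(a_k^2-2)u_k^4+\text{const}. \tag{3}$$

The variance identifies $U$ up to a rotation. Given an estimate $\hat\beta$, let $r=y-\langle\hat\beta,x\rangle$. From $n$ pairs of samples, form $X_i=x_ix_i^{\mathsf T}-x_i'x_i'^{\mathsf T}$ and $R_i=r_i^2-r_i'^2$, and solve

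$$\hat S\in\arg\min_{S=S^{\mathsf T}}\|S\|_*\quad\text{s.t.}\quad\Big\|\frac1n\sum_i\big(R_i-\langle X_i,S\rangle\big)X_i\Big\|\le\lambda. \tag{4}$$

This is the matrix Dantzig selector [17] with the paired measurements of [18].

The higher cumulants identify the rotation. Given an estimate $\hat v(x)$ of the variance, we use the responses

$$h_3=r^3-3\hat vr,\qquad h_4=r^4-6\hat vr^2+3\hat v^2. \tag{5}$$

Either coefficient $a_k$ or $a_k^2-2$ may vanish. However, the square of the first minus the second always equals $2$, and we use this identity to give every component the same weight.

## 4 Algorithm

For a third-order tensor, write $(T\circ T)_{abcd}=\sum_eT_{abe}T_{cde}$. Let $\operatorname{Sym}$ denote symmetrization.

---

**Algorithm 1** Recovery from $N=5n$ samples. Steps 1–4 use separate batches of sizes $n,2n,n,n$.

1. Regress $y$ on $x$ by least squares to obtain $\hat\beta$.
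2. Solve (4) with $\lambda=CK\sqrt{D/n}\log^Cn$. Choose $V\in\mathbb R^{K\times D}$ so that $V^{\mathsf T}V$ is the truncation of $\hat S$ to its $K$ largest eigenvalues.
3. Let $\hat v(x)$ be $x^{\mathsf T}\hat Sx$ plus the batch average of $r_i^2-x_i^{\mathsf T}\hat Sx_i$.
4. For $j=3,4$, regress $h_j$ on the space $\mathcal F_j$ spanned by polynomials of degree at most $j$ in $Vx$ and linear functions of $x$. Write the degree-$j$ part of the fit as $\langle\hat T_j,(Vx)^{\otimes j}\rangle$, with $\hat T_j$ symmetric.
5. Extract unit vectors $\hat o_1,\dots,\hat o_K$ from $\hat H=\frac12\operatorname{Sym}(\hat T_3\circ\hat T_3-\hat T_4)$ as in Section 4.1.
6. Rescale and orient them as in Section 4.2.

---

### 4.1 Generation of Components

For a symmetric fourth-order tensor, $\|\cdot\|$ denotes the operator norm of its $K^2\times K^2$ flattening.

First, a semidefinite program finds a symmetric $\tilde H$ that minimizes $\|\tilde H-\hat H\|$, to accuracy $10^{-3}$, subject to its $K\times K^3$ flattening having norm at most one.

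Next, repeat the following $(2K)^C$ times. Draw a standard Gaussian $K\times K$ matrix $G$, and take a top unit eigenvector $o$ of $\tilde H[G]:=\sum_{a,b}G_{ab}\tilde H_{ab\cdot\cdot}$. Keep it if $\hat H(o,o,o,o)\ge0.98$, and then apply $t$ power steps $o\leftarrow\hat H(o,o,o,\cdot)/\|\hat H(o,o,o,\cdot)\|$.

Finally, group the resulting vectors that are within $0.1$ of each other up to sign, and return one from each group.

**Lemma 1.** *Let $\hat H=\sum_ko_k^{\otimes4}+\Delta$, where the $o_k$ are an orthonormal basis of $\mathbb R^K$ and $\Delta$ is symmetric with $\|\Delta\|\le10^{-3}$. Let $t\ge4$. With probability $0.99$, the procedure returns $K$ vectors that satisfy, up to order and signs,*
$$\|\hat o_k-o_k\|\le4\|\Delta(o_k,o_k,o_k,\cdot)\|+4^{-t}.$$

The spectral constraint and Gaussian rounding come from [19, 20], and the power steps from [21]. We take $t=\lceil\log_2n\rceil$.

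### 4.2 Rounding Procedure

Set $\hat a_k=\hat T_3(\hat o_k,\hat o_k,\hat o_k)$ and $\hat w_k=\sqrt{4+\hat a_k^2}\,V^{\mathsf T}\hat o_k$. Since $\beta=\sum_kp_kw_k$ has positive coefficients, we negate $\hat w_k$ whenever the $k$-th coordinate of $(\hat W^{\mathsf T})^{+}\hat\beta$ is negative.

## 5 Analysis

Throughout, $0<\epsilon\le1/200$.

### 5.1 Recovery Analysis

**Theorem 1.** *Under the assumptions of Section 2, suppose*
$$N\ge C\,\frac{DK^3+K^6}{\epsilon^2}\,\log^C\frac{DK}{\epsilon}.$$
*Then Algorithm 1 runs in polynomial time and achieves $\operatorname{dist}(\hat W,W)\le\epsilon$ with probability at least $0.9$. If $\epsilon\le c/\sqrt K$, the bound holds with an unsigned permutation.*

We have not optimized the degree of the running time.

### 5.2 Minimax Analysis

**Theorem 2.** *There are absolute constants $c,c_0>0$ such that the following holds in the Gaussian model for all large $K$, all $D\ge K$ and all $\sigma\in[e^{-c_0K},1]$. There is an efficiently samplable prior on matrices with orthonormal rows under which every estimator using*
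$$N\le c\,\frac{DK^3+K^6}{\epsilon^2} \tag{6}$$
*samples has $\mathbb P(\operatorname{dist}(\hat W,W)\le\epsilon)\le0.56$.*

Under strong noise, the information in a latent-variable model is governed by the first moment that a perturbation changes [22]. Here the noise may be tiny, but for any two components the other $K-2$ act as smooth noise of variance about $K$. Tilting the row space changes the second moment and has Fisher information $O(K^{-2})$. Rotating within it first changes the fourth moment and has information $O(K^{-4})$. There are about $(D-K)K$ and $K^2$ such directions, respectively, which explains (6).

### 5.3 Low-Noise Analysis

Once the noise is well below the spacing of the $2^K$ subset sums, exhaustive search does much better.

**Theorem 3.** *In the Gaussian model, let $D\le2^K$, $0<\sigma\le2^{-10K}$ and $N=1000DK$. Say that $W'\in\mathcal W$ fits if $\min_{z\in\{0,1\}^K}|y_i-z^{\mathsf T}W'x_i|\le2^K\sigma$ for all $i$. With probability tending to one as $K\to\infty$, the true $W$ fits, and every $W'$ that fits is within Frobenius distance $CK\sqrt\sigma$ of a row permutation of $W$.*

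The *Learning With Errors (LWE) assumption* with modulus $q=q(d)$ is the following. Let $m$ be polynomial in $d$. Let $B\in\mathbb Z_q^{m\times d}$ and $f\in\mathbb Z_q^d$ be uniform, and let $e$ have independent rounded $N(0,4d)$ entries. Then polynomial-size circuits distinguish $(B,Bf+e\bmod q)$ from uniform only with advantage $d^{-\omega(1)}$. This holds for every polynomial modulus, unless polynomial-size quantum circuits can approximate the worst-case shortest independent vectors problem within a polynomial factor [23, 24].

**Theorem 4.** *Assume LWE for every polynomial modulus, and fix any constant $A$. In the Gaussian model, let $\sigma\in[2^{-AK},1]$, and let $D$ and $1/\epsilon$ be bounded by polynomials in $K$. If $N$ satisfies (6), then for every polynomial-time estimator and all large $K$, some $W$ with orthonormal rows has $\mathbb P(\operatorname{dist}(\hat W,W)\le\epsilon)<2/3$.*

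*If LWE holds with modulus $2^{\lceil d^a\rceil}$ for some $a\in(0,1)$, the same is true for all $\sigma\in[2^{-K^{1+a/3}},1]$.*

In particular, no polynomial-time method reaches error $K^{-\omega(1)}$ from polynomially many samples at these noise levels, even where Theorem 3 gives error $2^{-\Omega(K)}$ from $O(DK)$ samples. This includes the greedy algorithm of [1] followed by polynomially many EM steps.

Two cases remain open. One is dependent activations, including the one-hot vectors of standard MR under (A1)–(A3). The other is exactly noiseless data of unlimited precision. Our reduction cannot cover that case, because lattice reduction solves subset sums given to order $K^2$ bits [25].

## 6 Appendix

### 6.1 Proof for Lemma 1

The tensor $H=\sum_ko_k^{\otimes4}$ is feasible for the semidefinite program, so $\|\tilde H-H\|\le0.003$. Hence $\|\tilde H[o_ko_k^{\mathsf T}]-o_ko_k^{\mathsf T}\|_F\le0.003$ for every $k$. The constraint says that $\sum_{a,b}\tilde H_{ab\cdot\cdot}^2\preceq I$. The bound for matrix Gaussian series [26] then gives $\mathbb E\|\tilde H[G]\|\le b:=\sqrt{2\log2K}$.

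Fix $k$ and write $G=g\,o_ko_k^{\mathsf T}+G'$, with $g\sim N(0,1)$ independent of $G'$. By Jensen's inequality, $\mathbb E\|\tilde H[G']\|\le b$. So with probability at least $(2K)^{-C'}$, both $\|\tilde H[G']\|\le2b$ and $g\ge2000b$. In that case $\|\tilde H[G]/g-o_ko_k^{\mathsf T}\|\le0.004$. The top eigenvector then satisfies $\langle o,o_k\rangle^2\ge0.992$ and is kept. With enough repetitions, this happens for every $k$ with probability $0.99$.

Conversely, any kept vector has $\max_k\langle o,o_k\rangle^2\ge H(o,o,o,o)\ge0.979$. Up to sign, it therefore has $\rho:=\|o-o_k\|\le0.15$ for some $k$. Let $e_k=\|\Delta(o_k,o_k,o_k,\cdot)\|\le10^{-3}$. Then
$$\|\hat H(o,o,o,\cdot)-\langle o,o_k\rangle^3o_k\|\le\rho^3+e_k+3\|\Delta\|\rho,\qquad\langle o,o_k\rangle^3\ge0.96.$$
After normalization, the distance to $o_k$ is at most $2/0.96$ times this error, hence at most $\rho/4+3e_k$. Iterating gives the stated bound. Every final vector is within $0.01$ of some $\pm o_k$, so the grouping is correct. ∎

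### 6.2 Proof for Theorem 1

Put $\eta^2=(DK^3+K^6)/n$, and let $\lesssim$ hide factors $C\log^Cn$. By the choice of $N$, any quantity $\lesssim\eta$ below is at most an arbitrarily small constant multiple of $\epsilon$. We condition on earlier batches throughout. Markov's inequality turns each bound in expectation into an event of probability $0.999$, and we use fewer than $50$ such events.

Say that a random variable has *size* $\tau$ if its $L^q$ norm is at most $Cq^C\tau$ for all $q\ge2$. Sizes add under sums and multiply under products. The maximum of $n$ variables of size $\tau$ has $L^2$ norm $\lesssim\tau$. By (A1) and (A2), unit linear forms have size $1$ and $\|x\|^2$ has size $D$. Hoeffding's inequality, applied given $x$, shows that $\sum_ks_ku_k$ has size $\sqrt K$.

For independent centered symmetric matrices $Z_i$ of dimension at most $n$, we have [27]

$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\lesssim\Big\|\sum_i\mathbb EZ_i^2\Big\|+\mathbb E\max_i\|Z_i\|^2. \tag{7}$$

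**Lemma 2.** *Let $\mathcal F\subset L^2$ be a space of polynomials of degree at most four, with dimension $M\le n/(C\log^Cn)$. Suppose $h=f^*(x)+b(x)+\zeta$, where $f^*\in\mathcal F$, $\mathbb E[\zeta|x]=0$, and $\zeta$ has size $\tau$. The least-squares fit from $n$ samples is $f^*+f_b+\sum_i\zeta_ig_i$, where $f_b,g_i\in\mathcal F$ depend only on the inputs. With probability $0.999$ over the inputs,*
$$\|f_b\|_2\lesssim\|b\|_2,\qquad\max_i\|g_i\|_2\lesssim\frac{\sqrt M}n,\qquad\mathbb E[\max_i\zeta_i^2\mid x_1,\dots,x_n]\lesssim\tau^2,$$
*and $\sum_i\psi(g_i)^2\le2/n$ for every linear functional $\psi$ of norm one on $\mathcal F$. In particular, $\psi(\sum_i\zeta_ig_i)$ has conditional second moment $\lesssim\tau^2/n$.*

*Proof.* Let $\phi$ be the vector of an orthonormal basis of $\mathcal F$, and let $\Gamma=\frac1n\sum_i\phi(x_i)\phi(x_i)^{\mathsf T}$. By (A2), $\|\phi\|^2$ has size $M$ and $\|\mathbb E\|\phi\|^2\phi\phi^{\mathsf T}\|\le CM$. Thus (7) gives $\|\Gamma-I\|\lesssim\sqrt{M/n}$, so $\Gamma\succeq I/2$.

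We have $g_i=\phi^{\mathsf T}\Gamma^{-1}\phi(x_i)/n$, which gives both claims about the $g_i$. The function $f_b$ is the empirical projection of $b$, so $\|f_b\|_2^2\le\frac2n\sum_ib(x_i)^2$. Markov's inequality finishes the proof. ∎

**Step 1: the mean.** Apply Lemma 2 to linear functions, with $b=0$ and $\tau=\sqrt K$. With (A3), this gives $\|\hat\beta-\beta\|\lesssim\sqrt{DK/n}\le\eta/K$. Put $\mu(x)=\langle\beta-\hat\beta,x\rangle$.

**Step 2: the row space.** Let $S'=U^{\mathsf T}U+(\beta-\hat\beta)(\beta-\hat\beta)^{\mathsf T}$, which has rank at most $K+1$. The residual $\zeta_i=R_i-\langle X_i,S'\rangle$ is centered given the inputs and has size $K$. Since
$$X_i^2\preceq2\|x_i\|^2x_ix_i^{\mathsf T}+2\|x_i'\|^2x_i'x_i'^{\mathsf T},$$
we have $\|\mathbb E\zeta_i^2X_i^2\|\le CK^2D$. Also $\|\zeta_iX_i\|$ has size $KD$. By (7), $S'$ is feasible in (4).

Write $\Delta=\hat S-S'$. Because $\|\hat S\|_*\le\|S'\|_*$, the compression of $\Delta$ to the kernel of $S'$ has nuclear norm at most that of the remainder of $\Delta$. The remainder has rank at most $2(K+1)$. Using this and the feasibility of both matrices,

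$$\|\Delta\|_*\le4\sqrt K\|\Delta\|_F,\qquad\frac1n\sum_i\langle X_i,\Delta\rangle^2\le2\lambda\|\Delta\|_*. \tag{8}$$

For symmetric $S$, (A3) gives $\|\langle X_1,S\rangle\|_2\ge c\|S\|_F$, and (A2) makes the $L^4$ and $L^2$ norms comparable. By Hölder's inequality, $\mathbb E|\langle X_1,S\rangle|\ge c\|S\|_F$. Symmetrization, contraction and (7), with random signs $\varepsilon_i$, give
$$\mathbb E\sup_{\|S\|_*\le1}\Big|\frac1n\sum_i|\langle X_i,S\rangle|-\mathbb E|\langle X_1,S\rangle|\Big|\le4\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_iX_i\Big\|\lesssim\sqrt{D/n}.$$
With the first part of (8), this yields $\frac1n\sum_i|\langle X_i,\Delta\rangle|\ge c\|\Delta\|_F$. The second part then gives $\|\Delta\|_F\le C\lambda\sqrt K\lesssim\eta$.

Consequently both $\hat S$ and $V^{\mathsf T}V$ are within $\lesssim\eta$ of $U^{\mathsf T}U$ in Frobenius norm. By [28, Lemma 5.4],
$$\min_{O\text{ orthogonal}}\|U-OV\|_F\le C\|U^{\mathsf T}U-V^{\mathsf T}V\|_F/\sigma_{\min}(U).$$
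Fix a minimizer $O$, with rows $o_k$. Then $E:=U-OV$ satisfies $\|E\|_F\lesssim\eta$, and the singular values of $V$ lie in $[c,C]$.

**Step 3: the variance.** Let $e=\hat v-v$. By (A1), $\operatorname{Var}e(x)\le C\|\hat S-U^{\mathsf T}U\|_F^2$. The variable $r^2-x^{\mathsf T}\hat Sx$ has variance at most $CK^2$, so $|\mathbb Ee|\lesssim\mathbb E\mu^2+K/\sqrt n$. Hence $\|e\|_2\lesssim\eta$.

**Step 4: the higher cumulants.** Expanding (5) gives
$$\mathbb E[h_3|x]=\kappa_3+\mu^3-3\mu e,\qquad\mathbb E[h_4|x]=\kappa_4+4\mu\kappa_3+\mu^4-6\mu^2e+3e^2.$$
Since $\kappa_3$ has size $K$ and $\|\mu\|_2\lesssim\eta/K$, all terms after the first have $L^2$ norm $\lesssim\eta$.

We next replace $u$ by $\tilde u=OVx$ in (3). The difference has the form $f=\sum_kc_k(u_k^j-\tilde u_k^j)$, with $|c_k|\le C$ and $j\in\{3,4\}$. Writing $U_k,E_k$ for the rows of $U,E$,
$$\nabla f=j\sum_kc_k(u_k^{j-1}-\tilde u_k^{j-1})U_k+j\sum_kc_k\tilde u_k^{j-1}E_k.$$
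As $\|U\|\le C$, the first sum has mean squared norm at most $C\sum_k\|u_k^{j-1}-\tilde u_k^{j-1}\|_2^2\le C\|E\|_F^2$. By (A1) and $\|OV\|\le C$, coordinate $l$ of the second sum has variance at most $C\sum_kE_{kl}^2$. Thus $\mathbb E\|\nabla f-\mathbb E\nabla f\|^2\le C\|E\|_F^2$. Applying (A1) to $f-\langle\mathbb E\nabla f,x\rangle$ shows that $f$ is within $\lesssim\eta$ of an affine function in $L^2$.

Affine functions belong to $\mathcal F_j$. Lemma 2 therefore applies with $\|b\|_2\lesssim\eta$, $\tau=K^{j/2}$ and $M\le CK^4+D$. The leading tensors of the two functions $f^*$ are
$$T_3=\sum_ka_ko_k^{\otimes3},\qquad T_4=\sum_k(a_k^2-2)o_k^{\otimes4}.$$
By (A3), the map from $\mathcal F_j$ to leading tensors has norm at most $C$.

**Step 5: the decomposition.** Summing the last bound of Lemma 2 over $K^3$ entries gives $\|\hat T_3-T_3\|_F^2\lesssim\eta^2+K^6/n\lesssim\eta^2$. The $K^2\times K$ flattening of $T_3$ has norm at most $C$, so $\|\hat T_3\circ\hat T_3-\sum_ka_k^2o_k^{\otimes4}\|_F\lesssim\eta$. It follows that
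$$\hat H=\sum_ko_k^{\otimes4}+B+\Xi,\qquad\|B\|_F\lesssim\eta,\qquad\Xi=\sum_i\zeta_iA_i.$$
Here $\zeta_i=h_{4,i}-\mathbb E[h_4|x_i]$. The symmetric tensors $A_i$ depend only on the inputs. They satisfy $\|A_i\|_F\lesssim n^{-1/2}$ and $\sum_i\langle A_i,T\rangle^2\le C\|T\|_F^2/n$ for every $T$.

View the $A_i$ as $K^2\times K^2$ matrices. For a unit $\xi\in\mathbb R^{K^2}$, summing over coordinates gives $\sum_i\|A_i\xi\|^2\le CK^2/n$. Conditionally on the inputs, (7) then yields $\|\Xi\|^2\lesssim K^6/n$. Also, $\sum_k\|\Xi(o_k,o_k,o_k,\cdot)\|^2$ is a sum of $K^2$ terms, each of expectation $\lesssim K^4/n$. The corresponding sum for $B$ is at most $\|B\|_F^2$. Lemma 1 now gives $\sum_k\|\hat o_k-o_k\|^2\lesssim\eta^2$, up to order and signs.

**Step 6: rounding.** With the same order and signs,
$$|\hat a_k-a_k|\le|(\hat T_3-T_3)(o_k,o_k,o_k)|+C\|\hat o_k-o_k\|,$$
so $\sum_k(\hat a_k-a_k)^2\lesssim\eta^2$. Since $w_k=\sqrt{4+a_k^2}\,(V^{\mathsf T}o_k+E_k)$, we obtain $\|\hat W-\Pi W\|_F\lesssim\eta$ for a signed permutation $\Pi$.

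Finally, before orientation, $\|(\hat W^{\mathsf T})^+\hat\beta-\Pi p\|\le C\sqrt K\epsilon$. If $\epsilon\le c/\sqrt K$, this is less than $\min_kp_k$, so every sign is corrected. ∎

### 6.3 Proof for Theorem 2

In this section $W$ has orthonormal rows, $u=Wx\sim N(0,I_K)$, $s=2z-\mathbf 1$ and $\varsigma=2\sigma$. Put
$$Y=2y-\textstyle\sum_ku_k=\langle s,u\rangle+\varsigma g,\qquad g\sim N(0,1).$$
Our priors keep $W^{\mathsf T}\mathbf 1$ fixed, so observing $(x,y)$ is equivalent to observing $(x,Y)$. Given $u$, let $P_u$ be the density of $Y$, and let $Q$ be the density of $\sum_{k\ge3}s_ku_k+\varsigma g$.

**Lemma 3.** *There are absolute constants $c_1,C$ such that the following holds for every sufficiently small $c_0$, all large $K$ and $\sigma\in[e^{-c_0K},1]$. With probability $1-e^{-c_1K}$ over $u$, for all $|y|\le c_1K$, $a\in\mathbb R$ and $0\le j\le4$,*
$$|Q^{(j)}(y+a)|\le Ce^{|a|}\Big(\frac{|y|+\sqrt K}K\Big)^jQ(y).$$

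*Proof.* All sums run over $k\ge3$. Define
$$\psi(t)=\exp\Big(-\frac12\sum_k\frac{\sin^2(tu_k)}{\cosh^2u_k}\Big).$$
Let $c_2$ be a small constant, chosen below. Outside an event of exponentially small probability, the following hold.

1. $\sum_ku_k^2\le2K$, $\max_k|u_k|\le c_2\sqrt K$, and at least $K/4$ of the $|u_k|$ lie in $[1/2,1]$.
2. $\int_{|t|\ge1}t^4\psi(t)e^{-\varsigma^2t^2/2}\,dt\le e^{-cK}$.

The first follows from Gaussian and binomial tail bounds. For the second, note that $\mathbb E[\sin^2(tu_k)/\cosh^2u_k]$ is continuous and positive on $|t|\ge1$, with a positive limit at infinity. So $\mathbb E\psi(t)\le e^{-c'K}$ uniformly there, and the integral has mean at most $C\varsigma^{-5}e^{-c'K}$. Take $c_0\le c'/20$ and apply Markov's inequality.

For $|\theta|\le1$, consider the tilted density $Q_\theta(y)=e^{\theta y-\Lambda(\theta)}Q(y)$, where $\Lambda$ is the log moment generating function. Under the tilt the summands remain independent, and $s_k$ has mean $\tanh(\theta u_k)$. The characteristic function of $s_ku_k$ then has squared modulus $1-\sin^2(tu_k)/\cosh^2(\theta u_k)$. That of $Q_\theta$ is therefore bounded in modulus by $\psi(t)e^{-\varsigma^2t^2/2}$. By item 1, $\psi(t)\le e^{-cKt^2}$ for $|t|\le1$. Fourier inversion and item 2 give

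$$\sup_y|Q_\theta^{(j)}(y)|\le CK^{-(j+1)/2},\qquad0\le j\le4. \tag{9}$$

The tilted variance $\Lambda''(\theta)=\varsigma^2+\sum_ku_k^2/\cosh^2(\theta u_k)$ lies in $[cK,3K]$. For $|y|\le cK$ we can thus choose $|\theta|\le|y|/(cK)$ so that $Q_\theta$ has mean $y$.

By the Berry–Esseen theorem and item 1, $Q_\theta$ gives mass at least $ch-Cc_2$ to $[y-h\sqrt K,y+h\sqrt K]$, for $0<h\le1$. By (9), it is $C/K$-Lipschitz. Hence
$$\sqrt K\,Q_\theta(y)\ge\frac{ch-Cc_2}{2h}-Ch.$$
These constants do not depend on $h$ or $c_2$. Choosing first $h$ and then $c_2$ small gives $Q_\theta(y)\ge c/\sqrt K$.

Now differentiate $Q(y')=e^{\Lambda(\theta)-\theta y'}Q_\theta(y')$ at $y'=y+a$. By (9) and the lower bound on $Q_\theta(y)$, we get $|Q^{(j)}(y+a)|\le Ce^{|a|}(|\theta|+K^{-1/2})^jQ(y)$. ∎

**Lemma 4.** *Let $\ell_k=\partial_{u_k}\log P_u(Y)$ and $\ell_0=P_u'(Y)/P_u(Y)$. If $c_0$ is small enough, then*
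$$\mathbb E\ell_0^2\le CK^{-1},\qquad\mathbb E\ell_1^2\le CK^{-2},\qquad\mathbb E(u_2\ell_1-u_1\ell_2)^2\le CK^{-4}.$$

*Proof.* Let $X=s_1u_1+s_2u_2$, $\dot X=s_1u_2-s_2u_1$ and $\rho=(u_1^2+u_2^2)^{1/2}$. Averaging over $s_1,s_2$, we have $P_u(y)=\mathbb E_sQ(y-X)$. The numerators of the three scores are
$$\mathbb E_sQ'(y-X),\qquad-\mathbb E_s\,s_1Q'(y-X),\qquad-\mathbb E_s\,\dot XQ'(y-X).$$
Now $\mathbb E_ss_1=0$, and $\mathbb E_s\dot XX^i=0$ for $i=0,1,2$. By Taylor's theorem, the numerators are bounded by $C(1+\rho)^4\sup_{|a|\le\sqrt2\rho}|Q^{(j)}(y+a)|$, with $j=1,2,4$ respectively.

Put $Y_0=Y-u_1-u_2$, so that $P_u(Y)\ge Q(Y_0)/4$. On the event that Lemma 3 applies and $|Y_0|\le c_1K$, the scores are bounded by
$$C(1+\rho)^4e^{3\rho}\big((|Y_0|+\sqrt K)/K\big)^j.$$
Since $Y\sim N(0,K+\varsigma^2)$, Cauchy–Schwarz bounds the second moment of this expression by $CK^{-j}$.

The complementary event has probability at most $e^{-c_3K}$, with $c_3$ independent of $c_0$. We have $\ell_k=\mathbb E[s_kg/\varsigma\mid u,Y]$ and $\ell_0=-\mathbb E[g/\varsigma\mid u,Y]$, so all three scores have fourth moment at most $C\varsigma^{-4}$. This event contributes at most $C\varsigma^{-2}e^{-c_3K/2}$, which is exponentially small if $c_0\le c_3/8$. ∎

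**Fisher information.** Consider a path of matrices with orthonormal rows and fixed $W^{\mathsf T}\mathbf 1$. Its velocity is $\dot W=JW+B$, with $J$ skew-symmetric, $BW^{\mathsf T}=0$ and $\|\dot W\|_F^2=\|J\|_F^2+\|B\|_F^2$. The score of $(x,Y)$ is
$$\sum_{j<k}J_{jk}(u_k\ell_j-u_j\ell_k)+\sum_k\ell_k(Bx)_k.$$
The centered Gaussian vector $Bx$ is independent of $(u,Y)$. The law of $(u,Y)$ is unchanged when any $u_k$ is negated. Moreover, $\ell_k$ is odd in $u_k$ and even in the other coordinates. All terms in the score are therefore uncorrelated. By Lemma 4, the Fisher information is at most

$$C\big(K^{-4}\|J\|_F^2+K^{-2}\|B\|_F^2\big). \tag{10}$$

**The prior.** Let $e_1,\dots,e_D$ be the standard basis. Choose $W_0$ with orthonormal rows spanning $e_1,\dots,e_K$, and with $W_0^{\mathsf T}\mathbf 1=\sqrt Ke_K$. Define two sets of index pairs,
$$\mathcal I_4=\{(j,k):j<k<K\},\qquad\mathcal I_2=\{(j,k):j<K<k\le D\}.$$
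Choose $\gamma\in\{2,4\}$ to maximize $|\mathcal I_\gamma|K^\gamma$, and put $M=|\mathcal I_\gamma|$. Then $MK^\gamma\ge c(DK^3+K^6)$. Let $\delta^2=200\epsilon^2/M$. For uniform $\tau\in\{\pm1\}^{\mathcal I_\gamma}$, set
$$\Omega_\tau=\delta\sum_{(j,k)\in\mathcal I_\gamma}\tau_{jk}(e_je_k^{\mathsf T}-e_ke_j^{\mathsf T}),\qquad W_\tau=W_0e^{\Omega_\tau}.$$
These matrices have orthonormal rows. They share the value of $W^{\mathsf T}\mathbf 1$, because $\Omega_\tau e_K=0$.

**Separation.** We have $\|\Omega_\tau\|_F=20\epsilon\le0.1$. The exponential series gives
$$\|W_\tau-W_{\tau'}\|_F\ge\big(2^{-1/2}-(e^{0.1}-1)\big)\|\Omega_\tau-\Omega_{\tau'}\|_F\ge\delta\sqrt{2\operatorname{Ham}(\tau,\tau')},$$
where $\operatorname{Ham}$ is the Hamming distance. Both matrices are within $0.1$ of $W_0$, so the identity is the optimal signed permutation between them. Let $W_{\hat\tau}$ be a member of the family closest to $\hat W$ in $\operatorname{dist}$. If $\operatorname{dist}(\hat W,W_\tau)\le\epsilon$, then $\operatorname{Ham}(\hat\tau,\tau)\le2\epsilon^2/\delta^2=M/100$.

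**Testing.** Join neighboring $\Omega_\tau,\Omega_{\tau'}$ by a segment. The corresponding path has $\|\dot W\|_F\le2\sqrt2\delta$, and it has $B=0$ if $\gamma=4$. The Hellinger distance is at most the integral of the square root of the Fisher information. By (10), the two $N$-sample laws are thus within total variation distance $C\sqrt{N\delta^2K^{-\gamma}}$. Under (6) this is at most $0.1$.

Each coordinate of $\hat\tau$ is therefore wrong with probability at least $0.45$. If the estimator succeeds with probability $\pi$, then $0.45M\le(1-\pi)M+M/100$. Hence $\pi\le0.56$. ∎

### 6.4 Proof for Theorem 3

With probability tending to one, $\|x_i\|\le2^K$ and $|\omega_i|\le2^K\sigma$ for all $i$. In particular $W$ fits. Take a $2^{-K}\sigma$-net of $\mathcal W$ in Frobenius norm, of size at most $\sigma^{-2DK}$. If $W'$ fits, its nearest net point $W''$ fits with tolerance $2^{K+1}\sigma$.

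Fix a net point $W''$, and condition on all $z_i$ and $\omega_i$. Call sample $i$ *far* if $\|W^{\mathsf T}z_i-W''^{\mathsf T}z\|\ge\sqrt\sigma$ for every binary $z$. A union bound over $z$ and the bound on the Gaussian density show that a far sample fits with probability at most $2^{2K+1}\sqrt\sigma\le\sigma^{1/4}$. If at least $N/100=10DK$ samples are far, they all fit with probability at most $\sigma^{2.5DK}$. By a union bound, with probability tending to one, every net point that fits has fewer than $1\%$ far samples.

For such a point, let $R=WW''^{+}$. Each sample that is not far has a binary $z$ with $\|z_i^{\mathsf T}W-z^{\mathsf T}W''\|<\sqrt\sigma$. Multiplying by $W''^+$ and by $I-W''^+W''$ gives

$$\|z_i^{\mathsf T}R-z^{\mathsf T}\|\le L\sqrt\sigma,\qquad\|z_i^{\mathsf T}(W-RW'')\|\le\sqrt\sigma. \tag{11}$$

Unions of two slabs in $\mathbb R^K$ have VC dimension $O(K)$, and $N\ge1000K^2$. So, with probability tending to one, every such set that contains $99\%$ of the $z_i$ contains $98\%$ of $\{0,1\}^K$. It then contains both ends of some edge in each coordinate direction.

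Apply this to a column $\alpha$ of $R$. On $98\%$ of the cube, $\langle\alpha,z\rangle$ is within $L\sqrt\sigma$ of $\{0,1\}$. Each entry of $\alpha$ is therefore within $2L\sqrt\sigma$ of $\{0,\pm1\}$, and the rounded vector $\bar\alpha$ has $\langle\bar\alpha,z\rangle\in\{0,1\}$ on $98\%$ of the cube. This form is a shifted binomial variable. If $\bar\alpha$ has at least two nonzero entries, any two of its values carry mass at most $3/4$. A single entry $-1$ is also impossible. Thus each column of the rounded matrix $\bar R$ is zero or a standard basis vector.

Apply the edge argument also to $z\mapsto z^{\mathsf T}(W-RW'')\xi$, for each unit vector $\xi$. By (11), every row of $W-RW''$ has norm at most $2\sqrt\sigma$. Hence $\|W-\bar RW''\|_F\le CK\sqrt\sigma$. The rows of $W$ have norm at least $1/L$, so $\bar R$ has no zero row and must be a permutation matrix. ∎

### 6.5 Proof for Theorem 4

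Let $\sigma_0=e^{-c_0K}$. By Theorem 2 we may assume $\sigma<\sigma_0$. Let $\mathcal S_\sigma$ be the law of
$$(u,\ \langle z,u\rangle+\sigma g),\qquad u\sim N(0,I_K),\quad z\sim\mathrm{Unif}\{0,1\}^K,\quad g\sim N(0,1).$$
Below, *efficient* means polynomial size and *negligible* means $K^{-\omega(1)}$. An efficient procedure reads only polynomially many bits of each real number. Carrying polynomially many extra bits therefore implements our sampling steps with negligible error.

The first lemma adapts the lossy-function argument of [29] to real Gaussian weights.

**Lemma 5.** *Under the hypotheses of Theorem 4, an efficient procedure recovers $z$ from a sample of $\mathcal S_\sigma$ only with negligible probability.*

*Proof.* Let $d=\lfloor\sqrt K\rfloor$ and $m=\lfloor K/(9\log_2K)\rfloor$. Take $q=d^{20\lceil A+1\rceil}$ under the first hypothesis, and $q=2^{\lceil d^a\rceil}$ under the second. In both cases, for large $K$,
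$$q^{-m}\le2^{-K}\sigma,\qquad q^d=2^{o(K)}.$$

Given a matrix $G\in\{0,\dots,q-1\}^{m\times K}$, run the following test.

1. Put $\alpha_k=\sum_{j=1}^mG_{jk}q^{-j}$, and draw $\xi_k$ uniformly from $[0,q^{-m})$.
2. Draw $u_k$ from $N(0,1)$ conditioned on $Ku_k\bmod1=\alpha_k+\xi_k$. This is a one-dimensional discrete Gaussian. Write $Ku_k=\alpha_k+\xi_k+b_k$, with $b_k\in\mathbb Z$.
3. Draw $z$ and $g$, give $(u,\langle z,u\rangle+\sigma g)$ to the procedure, and accept if it returns $z$.

If $G$ is uniform, then $\alpha_k+\xi_k$ is uniform on $[0,1)$. By Poisson summation, $N(0,K^2)\bmod1$ is within $e^{-\Omega(K^2)}$ of uniform. So the test accepts with the procedure's success probability, up to negligible error.

Suppose instead that $G=BF+E\bmod q$, with $K$ independent LWE columns sharing the matrix $B$. Except with negligible probability, all $|E_{jk}|\le d$ and all $|b_k|\le2K^2$. Deleting the term $\langle z,\xi\rangle/K\le q^{-m}$ from the response changes its law by at most $2^{-K}$ in total variation. The remaining response depends on $z$ only through $\langle z,b\rangle$ and the integer vector $Gz$. These are determined by
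$$Fz\bmod q,\qquad Ez,\qquad\lfloor Gz/q\rfloor,\qquad\langle z,b\rangle.$$
For fixed $B,F,E,u$, this tuple takes at most $q^d(2Kd+1)^mK^m(4K^3+1)\le2^{K/2}$ values. Since $z$ is uniform and independent of $B,F,E,u$, any procedure guesses it with probability at most $2^{-K/2}$. So the test accepts with negligible probability.

By LWE and a hybrid argument over the columns, the two acceptance probabilities differ negligibly. ∎

The next lemma is a continuous version of the search-to-decision reduction of [30]. Lemma 4 supplies the smoothness that replaces uniformity in a finite group.

**Lemma 6.** *An efficient test distinguishes $\mathcal S_\sigma$ from $\mathcal S_{\sigma_0}$ only with negligible advantage.*

*Proof.* Suppose a test accepts the two laws with probabilities $\pi$ and $\pi_0$, where $\pi-\pi_0\ge K^{-O(1)}$ for infinitely many $K$. We start with two observations.

First, the bound on $\ell_0$ in Lemma 4 shows that shifting the response of $\mathcal S_{\sigma_0}$ by $h$ changes the law by at most $C|h|$ in total variation. Averaging over a Gaussian shift gives

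$$\mathrm{TV}(\mathcal S_{\sigma'},\mathcal S_{\sigma_0})\le C\sigma'\qquad\text{for all }\sigma'\ge\sigma_0. \tag{12}$$

Second, the map $(u_k,y)\mapsto(-u_k,y-u_k)$ replaces $z_k$ by $1-z_k$. Apply it to each coordinate independently with probability $1/2$ before running the test. Then, for every *fixed* $z$ and every noise level $\sigma'$, the test receives a sample of $\mathcal S_{\sigma'}$.

Now we are given $(u,y)\sim\mathcal S_\sigma$ and a uniform $r\in\{0,1\}^K$, and we predict the parity of $\langle z,r\rangle$. Draw $j$ uniformly from $\{0,\dots,2K+1\}$ and $t\sim N(0,\sigma_0^2)$. Run the test on
$$u'=u+tr,\qquad y'=y+jt=\langle z,u'\rangle+(j-\langle z,r\rangle)t+\sigma g.$$
If it accepts, output $j\bmod2$. Otherwise output a random bit.

Fix $z,r,j$. The pair $(t,u')$ is within total variation distance $\sqrt K\sigma_0$ of a pair in which $u'$ is standard Gaussian and independent of $t$. Up to negligible error, the test therefore sees noise variance $\sigma^2+(j-\langle z,r\rangle)^2\sigma_0^2$. It accepts with probability $\pi$ if $j=\langle z,r\rangle$. Otherwise, by (12), it accepts with probability $\pi_0$, again up to negligible error.

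Exactly half of the values of $j$ have the correct parity. The prediction is thus correct with probability
$$\frac12+\frac{\pi-\pi_0}{4K+4}-K^{-\omega(1)}.$$
The Goldreich–Levin theorem [31] converts a predictor of $\langle z,r\rangle\bmod2$ with inverse-polynomial advantage into an efficient procedure that finds $z$ with inverse-polynomial probability. This contradicts Lemma 5. ∎

To finish, suppose that for infinitely many $K$ an efficient estimator succeeds with probability $2/3$ at noise level $\sigma$, for every $W$ with orthonormal rows, where $N$ satisfies (6). We are given $N$ samples $(u_i,y_i)$, all from $\mathcal S_\sigma$ or all from $\mathcal S_{\sigma_0}$. Draw $W$ from the prior of Theorem 2 and set
$$x_i=W^{\mathsf T}u_i+(I-W^{\mathsf T}W)g_i,\qquad g_i\sim N(0,I_D).$$
The pairs $(x_i,y_i)$ follow the Gaussian model with parameter $W$ and the corresponding noise level. Run the estimator and accept if $\operatorname{dist}(\hat W,W)\le\epsilon$, which can be checked by solving an assignment problem.

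At noise level $\sigma$ we accept with probability at least $2/3$. At noise level $\sigma_0$, Theorem 2 bounds this probability by $0.56$. Both laws are efficiently samplable, so a hybrid argument over the samples gives a one-sample test with advantage at least $0.1/N$. Since $N$ is polynomial in $K$, this contradicts Lemma 6. ∎
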